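# Bid Shading in the Monopolistic Auction with Heterogeneous Users

Claude

*Autonomous unpublished manuscript*

## Abstract

Lavi, Sattath and Zohar proposed the monopolistic auction as a fee mechanism for Bitcoin. They proved that the maximal discount a user can obtain by bid shading vanishes in expectation when values are i.i.d. with finite support. We remove the assumption that values are identically distributed, and show: (i) For $n$ independent values with arbitrary distributions, if the variance of demand at the monopolistic price is at least $s\ge1$, the expected maximal discount is $O(\min\{1,s^{-1/4}\sqrt{\ln(2n/s)}\})$. This is tight whenever $n\ge10^4s$. (ii) If the distributions also share a common component of mass $\gamma$, blocks with at least $K$ transactions contribute only $O(1/\sqrt{\gamma K})$. This extends to arbitrarily correlated values when each user is independently absent with probability $\gamma$. (iii) For i.i.d. positive values from a fixed distribution $F$, the expected maximal discount vanishes if and only if $t(1-F(t))\to0$. The upper bounds allow users to split their bids.

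## 1 Introduction

Transaction fees are expected to become the main income of Bitcoin's miners, and the rule that sets them determines how hard a user must think about her bid. Lavi, Sattath and Zohar [11] proposed replacing the pay-your-bid rule with the *monopolistic auction* of Goldberg et al. [9]. The miner picks the single price that maximizes revenue and includes every transaction that bids at least this price. The auction is not truthful, so they measure its manipulability by the *discount ratio*, the fraction of her fee that a user can save by bidding strategically. Their main theorem states that the expected maximal discount ratio tends to zero when the $n$ values are i.i.d. from a distribution with finite support.

This theorem and its later extensions treat all users as statistically identical. An exchange, a merchant and a wallet with a hard-coded fee are not. The assumption cannot simply be dropped: with two types of users, the discount can remain $1/2$ in arbitrarily large markets (Example 1).

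We show that the assumption can be replaced by uncertainty about demand. Let values be independent but otherwise arbitrary, and suppose that the number of users willing to pay the monopolistic price has variance at least $s$. Theorems 1 and 2 determine the worst-case expected discount, up to a constant factor, for $n\ge10^4s$. In particular, it is guaranteed to vanish exactly when $s$ grows faster than $\ln^2 n$. A polylogarithmic number of users with uncertain demand therefore suffices, even if an adversary fixes all the other values in advance. When $s$ is linear in $n$, the worst-case rate is $n^{-1/4}$, so the rate $n^{-1/2}$ conjectured in [11] for i.i.d. users fails for heterogeneous ones.

A square-root rate does hold when the independent distributions have a common component (Theorem 3). The bound then depends only on the mass of that component and on the block size. It yields a guarantee for arbitrary values under random participation. It also identifies exactly the distributions for which the conclusion of the theorem of [11] holds (Theorem 4). As in [11], we study a single block, with impatient users and no cap on the block size.

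**Subsequent Work on the Monopolistic Auction.** Yao [14] extended the theorem of [11] to all bounded i.i.d. distributions, and showed that it fails for $F(t)=1-1/t$. The necessity argument in Theorem 4 generalizes the latter proof. Deng et al. [6] studied a variant with a lower limit on the number of winners. For i.i.d. values in $[1,H]$ and a single deviator they obtained $O(H^{8/3}n^{-1/3}\log^2n)$, and for monotone hazard rate distributions they obtained $O(n^{-1/2}\log^3n)$. For values in $[1,H]$, our Theorem 3 gives $O(\sqrt{H/(\gamma n)})$ without requiring identical distributions.

**Additional Related Work.** Azevedo and Budish [1] prove strategy-proofness in the large for i.i.d. reports from a finite set. Random participation as a way to limit a bidder's influence appears in Swinkels [13] and Feldman et al. [8]. Brustle, Dütting and Sivan [4] study the discount ratio of first-price auctions, also with random participation.

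Our proofs control the spread of nearly optimal prices by the expected supremum of a noise process. Bounds of this kind are known for Gaussian processes [2, 3, 12], where Gaussian integration by parts is available. We use standard symmetrization and discrete integration by parts. The additional ingredient is a potential that increases when a losing user is raised above the price, even if the price then moves.

**Terminology.** We speak of users, transactions and miners. The letter $C$ and the $O(\cdot)$ notation denote absolute constants, which may change from line to line.

**Structure of this paper.** Section 2 presents the model and the variance bound. Section 3 treats distributions with a common component. Section 4 handles split bids and coalitions, and Section 5 concludes. Appendix A collects auxiliary claims, and Appendices B and C prove Theorems 2 and 4.

## 2 The Monopolistic Auction with Independent Values

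There are $n$ users with independent values $v_i\sim F_i$ on $[0,\infty)$. A value of $0$ represents an absent user. For a price $t\ge0$, the demand and the revenue are
$$N(t)=|\{i:v_i\ge t\}|,\qquad \rho(t)=tN(t).$$
Let $R=\max_t\rho(t)$. The *monopolistic price* $p=p^M(\mathbf v)$ is the smallest maximizer of $\rho$, and the block contains $k^*=N(p)$ transactions.

Following [11], the *strategic price* of user $i$ is
$$p^S(\mathbf v_{-i})=\inf\{b>0:\ p^M(b,\mathbf v_{-i})\le b\}.$$
Her discount ratio is $\delta_i=1-p^S(\mathbf v_{-i})/p$ if $v_i\ge p^S(\mathbf v_{-i})$, and $0$ otherwise. Put $\delta_{max}=\max_i\delta_i$ and $\Delta_n^{max}=\mathbb E[\delta_{max}]$.

Independence and finite supports do not make $\Delta_n^{max}$ small, as this variation on Example 2 of [11] shows.

**Example 1.** Let $j+1$ users have values uniform on $\{2,2.1\}$, and let $j$ users have values uniform on $\{1,1.1\}$. With probability tending to one, only the prices $2$ and $1$ are competitive. They earn $2j+2$ and $2j+1$, so $p=2$. If a high user bids $1$, the first revenue drops to $2j$, and she pays $1$. Hence $\liminf\Delta_n^{max}\ge1/2$.

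In this example every value is random, but the demand at the price $2$ is not. We therefore define
$$\mu(t)=\mathbb E[N(t)],\qquad \sigma^2(t)=\operatorname{Var}N(t)=\sum_i\Pr[v_i\ge t]\Pr[v_i<t].$$
These are deterministic functions, and $\sigma^2(p)$ means $\sigma^2$ evaluated at the random price $p$. Note that $\sigma^2\le\mu$, and that $\mu$ is non-increasing, left-continuous and tends to $0$.

We will bound a quantity that dominates the discount ratio. Define the *depth* of a price $t$ as $d(t)=(R-\rho(t))/p$. For $c\ge1$, let
$$q_c=\min\{t\ge0:\ d(t)\le c\},\qquad D_c=1-q_c/p .$$
The minimum exists because $\rho$ is upper semicontinuous. If all values are zero, we set $p=k^*=0$ and $\delta_{max}=D_c=1$.

**Lemma 1.** *For every $\mathbf v$, $\ \frac1{k^*+1}\le\delta_{max}\le D_2$.*

The upper bound is proved in Section 4 and the lower bound in Appendix A.

**Theorem 1.** *Let $v_1,\dots,v_n$ be independent, with arbitrary distributions. For all $c\ge1$ and $1\le s\le n$,*
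$$\mathbb E\big[D_c^2\,\mathbf 1\{\sigma^2(p)\ge s\}\big]\le C\,c\,\frac{\ln(2n/s)}{\sqrt s}.$$
*Consequently,*
$$\Delta_n^{max}\le \Pr[\sigma^2(p)<s]+C\,\frac{\sqrt{\ln(2n/s)}}{s^{1/4}} .$$

Section 2.1 gives the proof. For instance, suppose $m$ users satisfy $\Pr[v_i\ge t]\in[\frac14,\frac34]$ throughout a range of prices that contains $p$. Then we may take $s=3m/16$, whatever the distributions of the other users are.

**Theorem 2.** *For all $s\ge1$ and $n\ge10^4s$, there are independent values with finite supports such that $\sigma^2(p)\ge s$ always holds and*
$$\Delta_n^{max}\ge \frac1C\min\Big\{1,\ \frac{\sqrt{\ln(2n/s)}}{s^{1/4}}\Big\}.$$

The proof is in Appendix B. For $s=n/10^4$, the construction has bounded values, blocks of size $\Omega(n)$, and $\Delta_n^{max}=\Omega(n^{-1/4})$. Together, the two theorems give a threshold.

**Corollary 1.** *Let $1\le s_n\le n$. The condition $\Pr[\sigma^2(p)\ge s_n]\to1$ implies $\Delta_n^{max}\to0$ for all sequences of markets with independent values if and only if $s_n/\ln^2n\to\infty$.*

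### 2.1 Proof of Theorem 1

We first work in a *two-point model*. Numbers $0\le a_i\le b_i$ are fixed, and $\epsilon_1,\dots,\epsilon_n$ are independent uniform signs. User $i$ has value $b_i$ if $\epsilon_i=1$ and value $a_i$ otherwise. For a function $\Phi$ of the signs, let $\Phi^{i+}$ and $\Phi^{i-}$ be its values with $\epsilon_i$ set to $1$ and to $-1$. Then
$$\mathbb E[\epsilon_i\Phi]=\mathbb E\big[\mathbf 1\{\epsilon_i=-1\}(\Phi^{i+}-\Phi)\big]=-\mathbb E\big[\mathbf 1\{\epsilon_i=1\}(\Phi^{i-}-\Phi)\big].\tag{1}$$

Fix $c\ge1$. When $p>0$, define for $a\ge0$ and $0\le t\le p$
$$x_a(t)=1-\frac tp\,\mathbf 1\{t>a\},\qquad y(t)=\Big(1-\frac{d(t)}{4c}\Big)^+,\qquad \psi(a)=\sup_{0\le t\le p}x_a(t)y(t).$$
The function $\psi$ is non-decreasing, with values in $[0,1]$. Taking $t=q_{2c}$ gives
$$\psi(a)\ge\tfrac12D_{2c}\ge\tfrac12D_c\ \text{ for all }a,\qquad \psi(a)\ge\tfrac12\ \text{ for }a\ge q_{2c}.\tag{2}$$

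The next lemma says that turning a loser into a winner either reduces $\psi$ or raises the price.

**Lemma 2.** *Raise one value from $a$ to $b$, where $a<p\le b$, and mark the new quantities with primes. Then $p\le p'\le b$ and*
$$\psi'(a)\le\psi(a)-\frac{\psi(a)^2}{4c}+2\ln\frac{p'}p .$$

*Proof.* We have $\rho'(t)=\rho(t)+t\mathbf 1\{a<t\le b\}$. Thus $\rho'(p)=R+p$, while $\rho'(t)<R+p$ for $t<p$ and for $t>b$. This gives $p\le p'\le b$.

Let $\theta=1-p/p'$, so that $\theta\le\ln(p'/p)$. For $t\in(p,p']$ we have $x'_a(t)y'(t)\le1-t/p'\le\theta$.

Now fix $t\le p$, and write $x=x_a(t)$ and $y=y(t)$. Then $x'_a(t)=\theta+(1-\theta)x$. Moreover,
$$R'-\rho'(t)\ge R+p-\rho(t)-t\mathbf 1\{t>a\}=p\,(d(t)+x).$$
Hence $d'(t)\ge(1-\theta)(d(t)+x)$, and so $y'(t)\le\theta+(1-\theta)z$, where $z=(y-x/(4c))^+$. Multiplying gives $x'_a(t)y'(t)\le2\theta+xz$.

Since $xy\le x$ and the map $u\mapsto u-u^2/(4c)$ is increasing and non-negative on $[0,1]$,
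$$xz=\Big(xy-\frac{x^2}{4c}\Big)^+\le xy-\frac{(xy)^2}{4c}\le\psi(a)-\frac{\psi(a)^2}{4c}.$$
Taking the supremum over $t$ proves the lemma. ∎

We next sum this inequality over users. Terms containing $\mathbf 1\{p\in J_i\}$ are read as zero when $p=0$.

**Lemma 3.** *In the two-point model, fix $0<\alpha<\beta$ and let $L=\ln(\beta/\alpha)$. For each $i$ in a set $S$, fix an interval $J_i=(e_i,b_i]$ with $\max\{a_i,\alpha\}\le e_i<\min\{b_i,\beta\}$. Suppose that no price lies in more than $m\ge1$ of these intervals. Then*
$$\mathbb E\Big[\mathbf 1\{p\le\beta\}\sum_{i\in S:\,p\in J_i}\psi(a_i)^2\Big]\le Cc\sqrt m\,\Big(L+\sqrt{\ln(2+|S|/m)}\Big).$$

*Proof.* All sums are over $i\in S$. Let $\Gamma_i=\mathbf 1\{p\in J_i,\ p\le\beta\}\,\psi(a_i)^2$, and define the non-negative potential
$$\Phi_i=\mathbf 1\{p\in J_i\}\,\min\Big\{1-\psi(a_i)+2\ln\frac p{e_i},\ \ 2+2\ln\frac\beta{e_i}\Big\}.$$

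Suppose $\epsilon_i=-1$. We claim that $\Phi_i^{i+}-\Phi_i\ge\Gamma_i/(4c)$. If $p\notin J_i$, then $\Phi_i=\Gamma_i=0$ and the claim is clear. If $p\in J_i$, Lemma 2 shows that the new price is also in $J_i$, and that the first entry of the minimum grows by at least $\psi(a_i)^2/(4c)\le\frac14$. When $p\le\beta$, that entry starts at least $1$ below the second, so the minimum grows by at least this amount. When $p>\beta$, the minimum does not decrease and $\Gamma_i=0$. The claim follows.

Using (1) and the identity $1=2\cdot\mathbf 1\{\epsilon_i=-1\}+\epsilon_i$, we obtain
$$\mathbb E\sum\Gamma_i\le8c\,\mathbb E\sum\epsilon_i\Phi_i+\mathbb E\sum\epsilon_i\Gamma_i.\tag{3}$$

Put $\bar p=\min\{p,\beta\}$. We can write $\Phi_i=\mathbf 1\{p\in J_i\}\big(\omega(a_i)+2\ln(\bar p/e_i)\big)$, where
$$\omega(a)=\min\{1-\psi(a)+2\ln(p/\bar p),\ \ 2+2\ln(\beta/\bar p)\}$$
is monotone in $a$ and takes values in $[0,2]$. Define
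$$Z=\max_{t,A}\Big|\sum\epsilon_i\mathbf 1\{t\in J_i,\ a_i\in A\}\Big|,\qquad Y=\sum\epsilon_i\mathbf 1\{p\in J_i\}\ln\frac{\bar p}{e_i},$$
where $t$ ranges over prices and $A$ over intervals. The level sets of $\omega$ and of $\psi^2$ are intervals. Integrating over levels gives
$$\sum\epsilon_i\Phi_i\le2Z+2Y,\qquad\sum\epsilon_i\Gamma_i\le Z.$$
The condition in the definition of $Z$ places $(a_i,e_i,b_i)$ in an axis-parallel box that contains at most $m$ such points. By Fact 2 in Appendix A, $\mathbb EZ\le C\sqrt{m\ln(2+|S|/m)}$.

It remains to bound $Y$, which vanishes if $p\le\alpha$. Let $\ell_i=\ln(\min\{b_i,\beta\}/e_i)$. For $p>\alpha$, the integral $\int_\alpha^{\bar p}\mathbf 1\{t\in J_i\}\,dt/t$ equals $0$ if $p\le e_i$, equals $\ln(\bar p/e_i)$ if $p\in J_i$, and equals $\ell_i$ if $p>b_i$. Therefore
$$|Y|\le\int_\alpha^\beta\Big|\sum\epsilon_i\mathbf 1\{t\in J_i\}\Big|\frac{dt}t+\max_u\Big|\sum_{b_i<u}\epsilon_i\ell_i\Big|.$$
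The first term has expectation at most $L\sqrt m$. Since $\ell_i\le L$ and $\sum\ell_i\le mL$, Doob's $L^2$ inequality bounds the expectation of the second term by $2(\sum\ell_i^2)^{1/2}\le2L\sqrt m$. Substituting in (3) completes the proof. ∎

We now prove the theorem. We may assume that $s\ge4$ and $\ln(2n/s)\le\sqrt s$, since otherwise the bound is trivial. We may also assume that some price has $\sigma^2(t)\ge s$. Put
$$\beta=\sup\{t:\sigma^2(t)\ge s\},\qquad\alpha=\frac{\beta s}{2n},\qquad m=\lfloor s/2\rfloor .$$
Then $0<\beta<\infty$ and $\mu(\beta)\ge s$.

Draw an independent copy $\mathbf w$ of $\mathbf v$, and set $a_i=\min\{v_i,w_i\}$ and $b_i=\max\{v_i,w_i\}$. Conditional on all the pairs $(a_i,b_i)$, the vector $\mathbf v$ follows the two-point model. Let $M(t)=|\{i:a_i<t\le b_i\}|$, which has mean $2\sigma^2(t)$. There are two bad events.

Let $E_1$ be the event $N(\beta)\le s/2$. By Fact 1 in Appendix A, $\Pr[E_1]\le4/s$. Outside $E_1$ we have $np\ge R>\beta s/2$, so $p>\alpha$.

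Let $E_2$ be the event that $\sigma^2(v_j)\ge s$ and $M(v_j)<m$ for some $j$. Given $v_j=t$ with $\sigma^2(t)\ge s$, the other users contribute to $M(t)$ a sum of independent indicators with mean at least $2s-\frac12\ge s$. The Chernoff bound and a union bound give
$$\Pr[E_2]\le ne^{-s/8}\le se^{\sqrt s-s/8}=O(s^{-1/2}).$$

Given the pairs, Claim 1 in Appendix A supplies intervals $J_i$ as in Lemma 3 such that every $t\in(\alpha,\beta]$ lies in exactly $\min\{m,M(t)\}$ of them. The price $p$ is one of the values. Hence, if $\sigma^2(p)\ge s$ and neither bad event occurs, then $p\in(\alpha,\beta]$ and $p$ lies in exactly $m$ intervals. By (2), the sum in Lemma 3 is then at least $mD_c^2/4$. Averaging over the pairs,
$$\mathbb E\big[D_c^2\mathbf 1\{\sigma^2(p)\ge s\}\big]\le\frac{Cc}{\sqrt m}\Big(\ln\frac{2n}s+\sqrt{\ln(2+n/m)}\Big)+O(s^{-1/2}).$$
This is the first assertion. The second follows from Lemma 1 and the Cauchy–Schwarz inequality. ∎

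## 3 Distributions with a Common Component

In the construction behind Theorem 2, the uncertainty affects the demand at all prices in the same way, so neighboring prices remain nearly tied. A mild similarity between users rules this out.

**Definition 1.** The distributions $F_1,\dots,F_n$ have *overlap* $\gamma\in(0,1]$ if there is a probability distribution $G$ on $[0,\infty)$ such that $F_i\ge\gamma G$, as measures, for every $i$.

Identical distributions have overlap $1$. If each user is absent with probability at least $\gamma$, the overlap is $\gamma$, with $G$ the point mass at zero.

**Theorem 3.** *For independent values with overlap $\gamma$, and all $c,K\ge1$,*
$$\mathbb E\big[D_c\,\mathbf 1\{k^*\ge K\}\big]\le\frac{Cc}{\sqrt{\gamma K}} .$$
*In particular, $\Delta_n^{max}\le\Pr[k^*<K]+C/\sqrt{\gamma K}$.*

If all values lie in $[1,H]$, then $k^*\ge n/H$, so $\Delta_n^{max}\le C\sqrt{H/(\gamma n)}$. Since the constant is absolute, we may also condition on the values and use only the randomness of participation.

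**Corollary 2.** *Let the values have any joint distribution. Suppose each is replaced by zero with probability at least $\gamma$, independently of the values and of the other replacements. Then $\Delta_n^{max}\le\Pr[k^*<K]+C/\sqrt{\gamma K}$ for every $K\ge1$.*

The dependence on both $\gamma$ and $K$ is optimal.

**Example 2.** Let $\gamma\le\frac12$, and let $K\ge1/\gamma$ be an integer. Take $8K$ users of value $2+\frac1{4K}$ and $8K$ users of value $1$, each independently absent with probability $\gamma$. Let $X$ and $X'$ count the present users of the two types.

By Chebyshev's inequality, $X$ is within $6\sqrt{\gamma K}$ of its mean with probability at least $\frac34$. This range contains at most $13\sqrt{\gamma K}$ integers, all at least $K$. By Cauchy–Schwarz, $\Pr[X=X'\ge K]=\Omega(1/\sqrt{\gamma K})$. On this event the high price is chosen and $k^*\ge K$, but a high user wins by bidding $1$. Thus $\delta_{max}\ge\frac12$.

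Theorem 3 also determines when the discount vanishes.

**Theorem 4.**

1. *Consider a sequence of markets with independent values and a fixed overlap $\gamma>0$. Then $\Delta_n^{max}\to0$ if and only if $k^*\to\infty$ in probability.*
2. *Let the values be i.i.d. from a fixed distribution $F$ on $(0,\infty)$. Then $\Delta_n^{max}\to0$ if and only if $t(1-F(t))\to0$ as $t\to\infty$.*

The proof is in Appendix C. The condition in the second part holds for every distribution with a finite mean.

### 3.1 Proof of Theorem 3

Write $q=q_c$ and $r=q_{2c}$, so that $r\le q\le p$. Lemma 3 accounts for users who move across the price. We also need to account for losers who move down. In the two-point model, let $h=|\{i:a_i<b_i\}|$. Define
$$S_\downarrow=\{i:\ v_i=b_i,\ \ a_i<r,\ \ q\le b_i<p\}$$
if $r\ge p/2>0$, and $S_\downarrow=\emptyset$ otherwise.

**Lemma 4.** *In the two-point model, $\mathbb E|S_\downarrow|\le8c\sqrt h$.*

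*Proof.* Let $\phi(b)=\min\{2c,\inf_{t\le b}d(t)\}$, with $\phi=0$ if $p=0$. This function is non-increasing in $b$ and takes values in $[0,2c]$.

Suppose $v_i=b_i>a_i$, and lower $v_i$ to $a_i$. This does not decrease $\phi(b_i)$. Indeed, if $b_i\ge p$, then $\phi(b_i)$ was zero. If $b_i<p$, then $R$ and $p$ are unchanged and no depth decreases.

If $i\in S_\downarrow$, then initially $\phi(b_i)\le d(q)\le c$. Every price below $r$ has depth greater than $2c$. The depth of every $t\in[r,b_i]$ grows by $t/p\ge\frac12$. So $\phi(b_i)$ grows by at least $\frac12$.

Now apply (1), integrate over the levels of $\phi$, and use Doob's inequality:
$$\tfrac12\mathbb E|S_\downarrow|\le-\mathbb E\sum_{a_i<b_i}\epsilon_i\phi(b_i)\le2c\,\mathbb E\max_u\Big|\sum_{a_i<b_i\le u}\epsilon_i\Big|\le4c\sqrt h.\qquad∎$$

To prove the theorem, it suffices to bound $\mathbb E[D_c\mathbf 1\{K\le k^*<2K\}]$ by $Cc/\sqrt{\gamma K}$ and sum over $K,2K,4K,\dots$. We may assume $8c\le K\le n$, since the other cases are trivial.

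**Locating the price.** Let $\beta=\sup\{t\ge0:\mu(t)\ge K/2\}$. Then $\mu(\beta)\ge K/2$, and the expected number of values strictly above $\beta$ is at most $K/2$. By Fact 1, except with probability $O(1/K)$, fewer than $K$ values exceed $\beta$ and $N(\beta)>K/4$. In that case, $K\le k^*<2K$ implies $p\le\beta$ and $2Kp>R\ge\beta K/4$. So it suffices to consider the event
$$\mathcal E=\{K\le k^*<2K,\ \ \beta/8<p\le\beta\},$$
and we may assume $\beta>0$.

On $\mathcal E$ we have $N(\beta/16)\le16R/\beta<32K$. If $\mu(\beta/16)>64K$, then $\Pr[\mathcal E]=O(1/K)$ by Fact 1, and we are done. Assume from now on that $\mu(\beta/16)\le64K$.

**Choosing the pairs.** Let $\kappa(x)=1$ for $x\ge\beta/16$ and $\kappa(x)=K/n$ otherwise. Put $\nu_i(dx)=\kappa(x)F_i(dx)$. The measure
$$\tfrac\gamma2\,(\nu_i\otimes G+G\otimes\nu_i)$$
is symmetric, and each of its marginals is at most $\frac\gamma2F_i+\frac\gamma2G\le F_i$. Placing the missing mass on the diagonal gives a symmetric law for a pair $(v_i,w_i)$ with both marginals $F_i$.

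Draw these pairs independently, and let $a_i\le b_i$ be their ordered entries. Conditional on all $(a_i,b_i)$, we are again in the two-point model. Moreover,
$$\mathbb Eh\le\gamma\sum_i\mathbb E\,\kappa(v_i)\le65\gamma K.$$

Call user $i$ *useful* if $i\in S_\downarrow$, or if $a_i<p\le b_i$ and $\psi(a_i)\ge\frac14$. Whether she is useful depends only on $\mathbf v$ and $w_i$. Let $U$ be the number of useful users.

Apply Lemma 3 with $\alpha=\beta/8$ and $e_i=\max\{a_i,\alpha\}$, taking $S=\{i:e_i<\min\{b_i,\beta\}\}$ and $m=|S|\le h$. On $\mathcal E$, every useful user of the second kind belongs to $S$ and has $p\in J_i$. Together with Lemma 4, this gives
$$\mathbb E[U\mathbf 1_{\mathcal E}]\le Cc\,\mathbb E\sqrt h\le Cc\sqrt{\gamma K}.\tag{4}$$

**Counting useful users.** The law of $(v_i,w_i)$ dominates $\frac\gamma2\nu_i\otimes G$. Hence, with $g\sim G$ independent of $\mathbf v$,
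$$\mathbb E[U\mathbf 1_{\mathcal E}]\ge\frac\gamma2\,\mathbb E[W\mathbf 1_{\mathcal E}],\qquad W=\sum_i\kappa(v_i)\,\mathbf 1\{i\text{ is useful when }w_i=g\}.\tag{5}$$
We claim that $W\ge KD_c/3-c$ on $\mathcal E$, for every $g$. By (2), $\psi(a)\ge\frac14$ whenever $a\ge r$ or $r<p/2$. The following three cases are exhaustive.

1. *$g<p$, and either $g\ge r$ or $r<p/2$.* All $k^*$ winners are useful and have $\kappa=1$. So $W\ge K$.

2. *$g\ge p$ and $r<p/2$.* All $n-k^*$ losers are useful. Since $np/2\ge\rho(r)\ge(k^*-2c)p$ and $k^*\ge8c$, we have $n\ge3k^*/2$. So $W\ge(n-k^*)K/n\ge K/3$.

3. *$r\ge p/2$ and $g\notin[r,p)$.* Every user with $q\le v_i<p$ has $\kappa=1$, because $q\ge p/2>\beta/16$. If $g\ge p$, she is useful because $a_i=v_i\ge r$. If $g<r$, she belongs to $S_\downarrow$. Thus
$$W\ge N(q)-k^*\ge\frac qp\big(N(q)-k^*\big)=\frac{\rho(q)}p-(1-D_c)k^*\ge k^*D_c-c .$$

The claim, together with (4) and (5), gives
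$$\mathbb E[D_c\mathbf 1_{\mathcal E}]\le \frac{Cc}{\sqrt{\gamma K}}+\frac{3c}K,$$
which proves the theorem. ∎

## 4 Multiple Strategic Bids

A user may split her transaction into several bids [11], and several users may coordinate. The quantities $D_c$ cover both manipulations.

**Lemma 5.** *Suppose $p>0$, and $j$ users replace their bids by any number of new bids, of which at least $j$ are accepted. Then their total payment is at least $jq_{2j}=(1-D_{2j})\,jp$.*

*Proof.* Let $b$ be the new price and $u\ge j$ the number of their accepted bids. If $ub>jp$, there is nothing to prove. Otherwise, the new revenue at $b$ is at most $\rho(b)+ub\le\rho(b)+jp$. The new revenue at $p$ is at least $R-jp$. Since $b$ is optimal, $d(b)\le2j$. Hence $b\ge q_{2j}$, and $ub\ge jq_{2j}$. ∎

A winning bid is at least the resulting price, so the case $j=1$ gives $p^S(\mathbf v_{-i})\ge q_2$. This is the upper bound in Lemma 1.

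The same case shows that the multi-bid price of [11] lies between $q_2$ and $p^S$. Theorems 1–4 and their corollaries therefore hold for the multi-bid discount ratio as well. For coalitions of $j$ users, Theorems 1 and 3 apply with $c=2j$. The bound holds simultaneously for all such coalitions, even if they see the other bids.

## 5 Discussion

The guarantee of [11] does not depend on users being identical. For independent values, it is enough that the variance of demand at the price be large compared with $\ln^2n$. If participation is independently random, with a fixed positive probability of absence, a large block is enough and the values can be arbitrary.

### 5.1 Future Work

Our bounds concern deviations from a given distribution of bids, and do not describe the exact equilibria of the auction. We have also not treated a binding block size cap or patient users. Finally, Corollary 1 is a worst-case threshold. It would be interesting to characterize the individual sequences of markets, without overlap, in which the discount vanishes.

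## Appendix A: Auxiliary Technical Claims

We use three standard facts.

**Fact 1** (Chebyshev). *Let $X$ be a sum of independent indicators, and let $y>0$. If $\mathbb EX\ge y$, then $\Pr[X\le y/2]\le4/y$. If $\mathbb EX\le y$, then $\Pr[X\ge2y]\le1/y$.*

**Fact 2.** *Let $z_1,\dots,z_h\in\mathbb R^3$, let $m\ge1$, and let $\epsilon_i$ be independent uniform signs. Then*
$$\mathbb E\max_B\Big|\sum_{i:\,z_i\in B}\epsilon_i\Big|\le C\sqrt{m\ln(2+h/m)},$$
*where $B$ ranges over axis-parallel boxes containing at most $m$ of the points, counted with multiplicity.*

To derive this, assume without loss of generality that $m\le h$. Boxes in $\mathbb R^3$ have VC dimension $6$. By Haussler's bound [10], their indicator vectors can be covered by $(Ch/u^2)^6$ Euclidean balls of radius $u\le\sqrt h$. The vectors in question have norm at most $\sqrt m$. Dudley's entropy bound [7], in its sub-Gaussian form, then bounds the expectation by $C\int_0^{\sqrt m}\sqrt{\ln(Ch/u^2)}\,du$.

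**Fact 3** (Daniels [5]). *For $n$ i.i.d. samples of a real random variable $v$, the following holds with probability at least $\frac12$: for every $t$, at most $2n\Pr[v\ge t]$ samples are at least $t$.*

This is Daniels' inequality for uniform samples, transferred by the quantile transform.

**Claim 1.** *Fix pairs $a_i\le b_i$, numbers $0<\alpha<\beta$, and an integer $m\ge1$. Let $M(t)=|\{i:a_i<t\le b_i\}|$. There are intervals $J_i$ satisfying the hypotheses of Lemma 3 such that each $t\in(\alpha,\beta]$ lies in exactly $\min\{m,M(t)\}$ of them.*

*Proof.* Visit, in increasing order, the point $\alpha$ and all endpoints $a_i,b_i$ that lie in $(\alpha,\beta)$. At a point $x$, consider the users with $a_i\le x<b_i$. By induction, at most $m$ of them are already selected. Select further ones, setting $e_i=x$, until $m$ of them are selected or none remains.

Let $x'$ be the next point, or $\beta$ if there is none. For $t\in(x,x']$, the users just considered are exactly those counted by $M(t)$, and the ones selected so far are exactly those with $t\in J_i$. This gives the required count. No interval contains a price at most $\alpha$. An interval that contains a price above $\beta$ also contains $\beta$, so such prices lie in at most $m$ intervals. ∎

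**Proof of the lower bound in Lemma 1.** We use a deviation from [11]. Remove a user with the highest value, and call the remaining vector $\mathbf u$. If $\mathbf u$ has no positive entry, then $\delta_{max}=1$. Otherwise, the revenue curve of $\mathbf u$ is $(\rho(t)-t)^+$. For $t>p$ this is at most $R-p$, its value at $p$. Hence $p^M(\mathbf u)\le p$.

Let $k'$ and $R'$ be the block size and the revenue for $\mathbf u$. The bid $b=R'/(k'+1)$ wins, because the price $b$ then earns at least $R'$ and no higher price earns more than $R'$. If $k'\le k^*$, then $b=\frac{k'}{k'+1}p^M(\mathbf u)\le\frac{k^*}{k^*+1}p$. If $k'>k^*$, then $b\le\frac R{k^*+1}=\frac{k^*}{k^*+1}p$. In both cases, the removed user's discount is at least $\frac1{k^*+1}$. ∎

## Appendix B: Proof of Theorem 2

Set
$$m=8\lceil s\rceil,\qquad T=\min\Big\{\sqrt m,\ \tfrac14\ln\frac n{10m}\Big\},\qquad\lambda=\frac{\sqrt m}T,\qquad A=2me^{2T}.$$
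Since $n\ge10^4s$, we have $T\ge1$, and hence $1\le\lambda\le\sqrt m$. On the interval $I=[e^{-2T},e^{2T}]$, define the decreasing function
$$Q(t)=\frac At+\lambda(1-\ln t)-\frac m2 .$$
It satisfies $Q(e^{2T})\ge m/2$ and $Q(e^{-2T})\le n/5+m$.

There are three groups of users.

- For each positive integer $j\le Q(e^{-2T})$, one user has the fixed value $\max\{t\in I:Q(t)\ge j\}$. These users have demand $\lfloor Q(t)\rfloor$ at each $t\in I$, and at least $m/2$ of them have value $e^{2T}$.
- Another $m$ users independently have value $e^{2T}$ or $0$, with equal probabilities.
- All remaining users have value $0$.

The first two groups contain at most $n/5+2m\le n$ users. The price always lies in $I$, where $\sigma^2=m/4\ge s$.

Let $m/2+\xi$ be the number of nonzero values in the second group. With probability at least $\frac34$ we have $|\xi|\le\sqrt m$. Assume this from now on. For $t\in I$,
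$$\rho(t)\le f(t):=A+t(\lambda+\xi-\lambda\ln t),$$
with equality whenever $Q(t)$ is an integer. Call such a price *exact*. Since $-tQ'(t)\ge2m$ on $I$, every interval $[u,u']\subseteq I$ with $\ln(u'/u)\ge\frac1{2m}$ contains an exact price.

The function $f$ increases strictly up to its maximum at $t^*=e^{\xi/\lambda}\in[e^{-T},e^T]$. For $0<x\le1$,
$$f(t^*)-f(xt^*)=\lambda t^*(1-x+x\ln x)\le\lambda t^*(1-x)^2.\tag{6}$$
There is an exact price in $[(1-\frac1{2m})t^*,t^*]$, and every smaller price earns strictly less than it does. Therefore $p\ge(1-\frac1{2m})t^*$.

Let $\eta=1/(4\sqrt\lambda)$. Then $1/m\le\eta\le\frac14$, so there is an exact price $b\in[(1-2\eta)t^*,(1-\eta)t^*]$. Suppose a user of value $e^{2T}$ bids $b$ instead. By (6), the price $b$ still earns
$$f(b)\ge f(t^*)-t^*/4\ge f(t^*)-b .$$
Each price $t\in(b,e^{2T}]$ loses her bid, and so earns at most $f(t^*)-t<f(t^*)-b$. Thus she wins, and
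$$\delta_{max}\ge1-\frac{1-\eta}{1-1/(2m)}\ge\eta-\frac1{2m}\ge\frac\eta2 .$$
It follows that $\Delta_n^{max}\ge\frac3{32}(T/\sqrt m)^{1/2}$. Finally, $m\le16s$, and $\ln\frac n{10m}\ge0.4\ln\frac{2n}s$ for $n\ge10^4s$. This gives the stated bound. ∎

## Appendix C: Proof of Theorem 4

Lemma 1 and Theorem 3 give, for every $K\ge1$,
$$\mathbb E\Big[\frac1{k^*+1}\Big]\le\Delta_n^{max}\le\Pr[k^*<K]+\frac C{\sqrt{\gamma K}}.$$
This proves the first part.

For the second part, write $\bar F(t)=\Pr[v_1\ge t]$. The stated condition is equivalent to $t\bar F(t)\to0$. By the first part, we must show that this holds exactly when $k^*\to\infty$ in probability.

Suppose $t\bar F(t)\to0$. For each $\varepsilon>0$,
$$\Pr[\max_iv_i\ge\varepsilon n]\le n\bar F(\varepsilon n)\to0.$$
Fix $t_0>0$ with $\bar F(t_0)>0$. With probability tending to one, $R\ge nt_0\bar F(t_0)/2$. Hence $k^*\ge R/\max_iv_i\to\infty$ in probability.

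Conversely, suppose $\limsup_{t\to\infty}t\bar F(t)>0$. Then there are $A\ge1$ and $t_j\to\infty$ such that $\bar F(t_j)>0$ and
$$t\bar F(t)\le A\,t_j\bar F(t_j)\qquad\text{for all }t\le t_j .$$
Indeed, if $t\bar F(t)$ is bounded, take a sequence along which it stays away from zero. If it is unbounded, take $t_j\le j$ attaining at least half of its supremum over $[0,j]$.

Let $n=\lceil1/\bar F(t_j)\rceil$, so that $n\bar F(t_j)\le2$ and $n\bar F(t_j)\to1$. Fix an integer $k_0>8A$. By the Poisson limit theorem,
$$\Pr[N(t_j)=k_0]\to e^{-1}/k_0!>0.$$
Conditional on this event, the other $n-k_0$ values are i.i.d. from $F$ conditioned on $(0,t_j)$, whose tail is at most $\bar F$. By Fact 3, with conditional probability at least $\frac12$,
$$N(t)\le k_0+2n\bar F(t)\le k_0+4At_j/t\qquad\text{for all }0<t\le t_j.$$
In that case every $t\le t_j/2$ satisfies
$$\rho(t)\le k_0t_j/2+4At_j<k_0t_j=\rho(t_j).$$
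So $p>t_j/2$, and $k^*\le N(t_j/2)\le k_0+8A$. Along this sequence of market sizes, $k^*$ stays bounded with probability bounded away from zero. It therefore does not tend to infinity in probability. ∎
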